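# Primal-Dual AcceleGrad on Nonsmooth Linear and Semidefinite Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

The known rate of Primal-Dual AcceleGrad is $\mathcal O(T^{-2})$ for smooth duals and $\widetilde{\mathcal O}(T^{-1/2})$ for nonsmooth ones. We show that the method also accelerates on the nonsmooth duals of all linear programs and of generic semidefinite programs. Its dual residual is $\mathcal O(T^{-3/2})$ and its feasibility gap has exact order $T^{-1}$, while Primal-Dual AdaGrad cannot beat $T^{-1/2}$. With the original AcceleGrad weights, a tapered average of the oracle outputs attains $\mathcal O(T^{-2})$ in both primal objective and feasibility. Each iteration uses one vertex or one eigenvector, and no problem constant is required. The main tool is a dissipation inequality for momentum iterations on maximum-eigenvalue functions.

## 1. Introduction

We study feasible problems
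$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b, \tag{P}
$$
where $f$ is linear and $\mathcal X$ is a polytope or the set of positive semidefinite matrices of unit trace. Dual subgradient methods access $\mathcal X$ only through linear minimization and return an average of the minimizers. Such averages can be sketched, which matters for large semidefinite programs [8].

Prakhya, Wang and Yurtsever [1] introduced two adaptive methods of this kind, Primal-Dual AdaGrad and Primal-Dual AcceleGrad. Their theorems separate the two only when the dual is smooth. Yet they report acceleration on optimal transport and Max-Cut, whose duals are nonsmooth. This suggests a question:

> *Does the momentum in Primal-Dual AcceleGrad speed up primal recovery when the dual is nonsmooth at its minimizer?*

It does, for linear and generic semidefinite programs. Nonsmoothness keeps the subgradients away from zero, so the adaptive step size settles at order $t^{-3/2}$. We prove that the oscillation across the kinks shrinks to a constant multiple of this step size, even though the momentum parameter tends to one. One summation by parts then gives the primal rate $T^{-1}$. Weights that vanish at both ends allow further summations by parts and give $T^{-2}$.

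**Related works.** Primal recovery by averaging at rate $T^{-1/2}$ is classical [3]. Supittayapornpong, Huang and Neely [4] obtain $T^{-1}$ for polyhedral duals. They assume a unique multiplier, tune the step size to the target accuracy, and discard a transient phase. Herding [5] and related greedy recursions [6] also give $T^{-1}$. For semidefinite programs, CGAL [7, 8] has proved rate $T^{-1/2}$ and observed rate $T^{-1}$. Ding et al. [9] convert dual accuracy $\epsilon$ into primal accuracy $\sqrt\epsilon$ by solving a smaller semidefinite program. We know of no earlier $T^{-2}$ guarantee on either class for a method that only takes scalar steps and averages oracle outputs.

Linear rates are available with additional operations, such as away steps on a stored decomposition [10, 11] or bundle subproblems [12]. They are also available for the dual value alone under sharpness [13]. We make no claim of optimal oracle complexity.

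With frozen parameters and one constraint, the recursion below includes the second-order $\Sigma\Delta$ modulator, whose stability is known [14, 15]. Gaining accuracy from a smooth averaging kernel is a standard idea in that field [16]. Our task is to prove stability in any dimension, with curved kinks and adaptive steps. We also use Lyapunov functions in the style of [17, 22] and the $\mathcal{UV}$-decomposition of the maximum eigenvalue [18]. Limits of empirical measures were applied to subgradient methods without momentum in [19].

## 2. Algorithms and Main Results

The dual of (P), in minimization form, is
$$
\min_{\lambda\in\mathbb R^n} g(\lambda):=\max_{x\in\mathcal X}\{\langle\lambda,b-Ax\rangle-f(x)\}. \tag{D}
$$
Write $\Lambda$ for its solution set and $g_\star=-f_\star$ for its value. The function $g$ is constant along directions orthogonal to $\operatorname{span}\{b-Ax:x\in\mathcal X\}$, and the iterates never move in those directions. We therefore identify this span with $\mathbb R^n$. In the polytope case, a constraint $Ax-b\in\mathcal K$ with $\mathcal K$ a polytope reduces to (P) by a slack variable, without changing the iterates.

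For both kinds of $\mathcal X$ we have
$$
g(\lambda)=\lambda_{\max}(M_0+\mathcal M\lambda),\qquad Z(\lambda):=g(\lambda)I-M_0-\mathcal M\lambda\succeq0,
$$
with $\mathcal M$ linear. For a polytope the matrices are diagonal and indexed by its vertices. In the matrix case, $f(X)=-\langle M_0,X\rangle$ and $\mathcal M^*X=b\operatorname{tr}X-AX$.

**Definition 1.** Problem (P) is of class

- **(LP)** if $\mathcal X$ is a polytope and the oracle returns vertices;
- **(SDP)** if $\mathcal X=\{X\in\mathbb S^d_+:\operatorname{tr}X=1\}$, the oracle returns rank-one matrices, the solutions $X_\star$ and $\lambda_\star$ are unique, $\operatorname{rank}X_\star+\operatorname{rank}Z(\lambda_\star)=d$, and $\operatorname{rank}X_\star\ge2$.

Class (LP) allows degeneracy and unbounded $\Lambda$. Uniqueness and strict complementarity hold for generic semidefinite programs [20]. Given these, the last rank condition says exactly that $g$ is nonsmooth at $\lambda_\star$.

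At a query $\lambda_t$, the oracle returns an exact maximizer $x_t^*$ in (D), with ties broken arbitrarily. Set $g_t=b-Ax_t^*\in\partial g(\lambda_t)$. If $g_t=0$, then $(x_t^*,\lambda_t)$ is an exact primal-dual solution and the run can stop. This cannot happen in class (SDP).

**Throughout, (P) is of class (LP) or (SDP), and the run does not stop.** The inputs $\lambda_0$ and $\eta,\delta>0$ are arbitrary. Constants may depend on the problem and the run, but not on $T$.

### 2.1. Primal-Dual AdaGrad

Algorithm 1 of [1] sets $\lambda_{t+1}=\lambda_t-\eta_tg_t$ with $\eta_t=\eta(\delta+\sum_{s\le t}\|g_s\|^2)^{-1/2}$. It outputs the $\eta_t$-weighted average $\bar x_T$ of $x_0^*,\dots,x_{T-1}^*$. The following simple bound serves as a baseline.

**Theorem 2 (Primal-Dual AdaGrad).** If $\lambda_0\notin\Lambda$, then $\|A\bar x_T-b\|\ge cT^{-1/2}$ for some $c>0$ and all large $T$.

### 2.2. Primal-Dual AcceleGrad

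We consider the weights (N) used in [1] and the original AcceleGrad weights (L) of [2]:
$$
\text{(N)}\quad\alpha_0=1,\ \ \alpha_t=\tfrac12\Big(1+\sqrt{1+4\alpha_{t-1}^2}\Big),\qquad\qquad
\text{(L)}\quad\alpha_t=\max\{1,(t+1)/4\}.
$$

> **Algorithm (Primal-Dual AcceleGrad [1], without projection).** Start from $\tilde\lambda_0=\hat\lambda_0=\lambda_0$. For $t=0,1,\dots$:
>
> 1. Put $\tau_t=1/\alpha_t$ and query $\lambda_t=\tau_t\tilde\lambda_t+(1-\tau_t)\hat\lambda_t$.
> 2. Put $S_t=\delta+\sum_{s\le t}\alpha_s^2\|g_s\|^2$ and $\eta_t=\eta/\sqrt{S_t}$.
> 3. Put $\tilde\lambda_{t+1}=\tilde\lambda_t-\alpha_t\eta_tg_t$ and $\hat\lambda_{t+1}=\lambda_t-\eta_tg_t$.
>
> Return $\hat\lambda_T$ and $\bar x_T=A_T^{-1}\sum_{t<T}\alpha_tx_t^*$, where $A_T=\sum_{t<T}\alpha_t$.

This is the version that [1] runs in practice.

**Theorem 3 (Primal-Dual AcceleGrad).** For either choice of weights, $\hat\lambda_T$ converges to a dual solution, and
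$$
g(\hat\lambda_T)-g_\star=\mathcal O(T^{-3/2}),\qquad |f(\bar x_T)-f_\star|=\mathcal O(T^{-1}),\qquad\|A\bar x_T-b\|=\mathcal O(T^{-1}).
$$
The last rate is exact on every run: $\|A\bar x_T-b\|+\|A\bar x_{T+1}-b\|\ge c/T$ for some $c>0$.

The lower bound arises because the newest oracle output has weight of order $1/T$. The *tapered average* removes this obstruction:
$$
\check x_T=\frac{\sum_{t<T}\eta_t\,t^3(T-t)^3\,x_t^*}{\sum_{t<T}\eta_t\,t^3(T-t)^3}\in\mathcal X .
$$
It can be formed at any time from the four running sums $\sum_t\eta_tt^{3+i}x_t^*$, $0\le i\le3$, and their scalar counterparts. The horizon need not be known.

**Theorem 4 (Tapered recovery).** With weights (L),
$$
|f(\check x_T)-f_\star|=\mathcal O(T^{-2}),\qquad\|A\check x_T-b\|=\mathcal O(T^{-2}).
$$
With weights (N), both quantities are $\mathcal O(T^{-2})$ in class (LP) and $\mathcal O(T^{-3/2})$ in class (SDP).

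## 3. Examples

**Optimal transport.** The formulation in [1] is of class (LP) for all costs and marginals. Every run either stops at an exact solution or obeys Theorems 3 and 4. Stopping requires an optimal plan that supplies each target from a single source. Such a plan exists for square problems with uniform marginals, but not in general.

**Max-Cut SDP.** Ding and Udell [21, Corollary 1] prove uniqueness and strict complementarity for almost every cost matrix. They also verify these properties numerically for the graph G1 used in [1], where the primal and slack ranks are $13$ and $787$. According to that computation, this instance is of class (SDP) after rescaling the trace.

**Why sharpness is not enough for the analysis.** Freezing the step size and momentum at one gives
$$
y_{t+1}-2y_t+y_{t-1}=-2s_t+s_{t-1},\qquad s_t\in\partial h(y_t). \tag{1}
$$
The eventual size of its orbits cannot be bounded using only the dimension and the Lipschitz and sharpness constants of $h$.

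To see this, take a large even $k$ and $\omega=2\pi/k$. In $\mathbb C\times\mathbb R$, put $s_t=(e^{i\omega t},(-1)^t)$ and $h_k=\max_t\langle s_t,\cdot\rangle$. As $k\to\infty$, $h_k(z,a)\to|z|+|a|$ uniformly on the unit sphere, so both constants are uniform in $k$. Let
$$
y_t=\big(Re^{i(\omega t+\vartheta)},\tfrac34(-1)^t\big),\qquad Re^{i\vartheta}=\frac{2-e^{-i\omega}}{2-2\cos\omega}.
$$
Then $0<\vartheta\le\omega$, the linear recursion in (1) holds, and
$$
\langle s_t-s_{t+j},y_t\rangle=R\big(\cos\vartheta-\cos(\vartheta-j\omega)\big)+\tfrac34\big(1-(-1)^j\big).
$$
Both terms are nonnegative for $2\le j<k$, and their sum is $2-\cos\omega$ for $j=1$. Thus $s_t\in\partial h_k(y_t)$, and (1) has a periodic orbit of radius $R\asymp k^2$.

## 4. Conclusion

Momentum improves primal recovery from $T^{-1/2}$ to $T^{-1}$ on linear and generic semidefinite programs, and tapered averaging improves it to $T^{-2}$. These results are asymptotic and assume exact oracles. The constants come from a compactness argument and are not explicit. Quantifying them, and removing the regularity assumptions in class (SDP), remain open.

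## References

1. K. Prakhya, Z. Wang, A. Yurtsever. Primal-dual adaptive subgradient methods. arXiv:2610.28300, 2026.
2. K. Levy, A. Yurtsever, V. Cevher. Online adaptive methods, universality and acceleration. NeurIPS, 2018.
3. A. Nedić, A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim., 2009.
4. S. Supittayapornpong, L. Huang, M. Neely. Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617.
5. Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.
6. T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.
7. A. Yurtsever, O. Fercoq, V. Cevher. A conditional-gradient-based augmented Lagrangian framework. ICML, 2019.
8. A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. SIAM J. Math. Data Sci., 2021.
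9. L. Ding, A. Yurtsever, V. Cevher, J. Tropp, M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. arXiv:1902.03373.
10. G. Gidel, F. Pedregosa, S. Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. AISTATS, 2018.
11. D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.
12. L. Ding, B. Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. SIAM J. Optim., 2023.
13. P. Johnstone, P. Moulin. Faster subgradient methods for functions with Hölderian growth. arXiv:1704.00196.
14. R. Farrell, O. Feely. Bounding the integrator outputs of second-order sigma-delta modulators. IEEE Trans. Circuits Syst. II, 1998.
15. Ö. Yılmaz. Stability analysis for several second-order sigma-delta methods of coarse quantization of bandlimited functions. Constr. Approx., 2002.
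16. I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data. Ann. of Math., 2003.
17. W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. JMLR, 2016.
18. F. Oustry. The U-Lagrangian of the maximum eigenvalue function. SIAM J. Optim., 1999.
19. J. Bolte, E. Pauwels, R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. J. Eur. Math. Soc.
20. F. Alizadeh, J.-P. Haeberly, M. Overton. Complementarity and nondegeneracy in semidefinite programming. Math. Program., 1997.
21. L. Ding, M. Udell. On the simplicity and conditioning of low rank semidefinite programs. arXiv:2002.10673.
22. Z. Liu, T. D. Nguyen, A. Ene, H. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$. arXiv:2209.14827.

## Appendix A. Supplementary Analysis

We write $\Delta^2a_j=a_{j+1}-2a_j+a_{j-1}$, and $P_E$ for the orthogonal projector onto a subspace $E$. Positive constants $c,C$ may change between occurrences. Let $G$ be a Lipschitz constant of $g$.

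### A.1. Proofs of Preliminary Results

**Lemma 5 (Dual geometry).** We have $c\le\|g_t\|\le G$. Whenever $g(\lambda)-g_\star\le1$,
$$
\operatorname{dist}(\lambda,\Lambda)^2\le C(g(\lambda)-g_\star). \tag{2}
$$
In class (LP), (2) also holds without the square.

*Proof.* In class (LP), $g_t$ takes finitely many nonzero values, and the error bound is Hoffman's bound for linear inequalities.

In class (SDP), $g$ has a unique minimizer. Hence its sublevel sets are bounded, and its subgradients are bounded away from zero outside each neighborhood of $\lambda_\star$. If $g_t\to0$ along a subsequence, then $\lambda_t\to\lambda_\star$ along it. A limit of the corresponding $x_t^*$ would be a rank-one primal solution, which is impossible.

Let the orthonormal columns of $P$ span $\operatorname{ran}X_\star=\ker Z(\lambda_\star)$, and put $\Gamma=g(\lambda)-g_\star=\langle X_\star,Z(\lambda)\rangle$. If $\Gamma\le1$, then
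$$
\|Z(\lambda)P\|^2\le C\operatorname{tr}(P^\top Z(\lambda)P)\le C\Gamma,\qquad Z(\lambda)P=\Gamma P-\mathcal M(\lambda-\lambda_\star)P.
$$
The map $y\mapsto(\mathcal My)P$ is injective. Indeed, if $(\mathcal My)P=0$, then $Z(\lambda_\star)-s\mathcal My$ is positive semidefinite and singular for small $s$, so $\lambda_\star+sy$ is optimal. This proves (2). ∎

For a convex function $\phi$, points $y_j$ and subgradients $s_j\in\partial\phi(y_j)$, define
$$
D_j=\phi(y_{j-1})-\phi(y_j)-\langle s_j,y_{j-1}-y_j\rangle\ge0,\qquad
\Xi_j(\sigma)=\tfrac12\|s_j\|^2-\langle s_j,s_{j-1}\rangle-D_j/\sigma. \tag{3}
$$
The quantity $\Xi_j(\sigma)$ will be the normalized energy gained in a momentum step of size $\sigma$. It is nondecreasing in $\sigma$, and bounded above when $\phi$ is Lipschitz. Single steps can gain energy, but the next lemma controls long averages.

**Lemma 6 (Dissipation).** Fix a linear map $\mathcal M$ into symmetric matrices and numbers $B,\epsilon>0$. There exist $N_0$ and $\theta>0$ with the following property. Let $\phi(y)=\lambda_{\max}(M_0+\mathcal My)$ for any symmetric $M_0$, and let $\sigma>0$ and $N\ge N_0$. Suppose that $s_j\in\partial\phi(y_j)$ for $0\le j\le N$, and
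$$
\|y_1-y_0\|\le B\sigma N,\qquad\|\Delta^2y_j+\sigma(2s_j-s_{j-1})\|\le\theta\sigma\quad(0<j<N).
$$
Then
$$
\frac1N\sum_{j=1}^N\Xi_j(\sigma)\le\epsilon-\frac12\Big\|\frac1N\sum_{j=1}^Ns_j\Big\|^2 .
$$

*Proof.* By rescaling $y$ and $M_0$, assume $\sigma=1$. Suppose there is a sequence of counterexamples with $N\to\infty$ and $\theta\to0$.

*Step 1: a stationary limit.* Put $Z_j=\phi(y_j)I-M_0-\mathcal My_j\succeq0$. The subdifferential formula for $\lambda_{\max}$ gives $s_j=\mathcal M^*W_j$, where $W_j\succeq0$, $\operatorname{tr}W_j=1$ and $Z_jW_j=0$. Thus $D_j=\langle W_j,Z_{j-1}\rangle$.

Let $R_j=(I+Z_j)^{-1}$ and $\kappa_j=\Delta^2\phi(y_j)$. Convexity gives $\kappa_j\ge\langle s_j,\Delta^2y_j\rangle\ge-C$. Telescoping and the bound on $y_1-y_0$ give $\sum_{0<j<N}\kappa_j\le CN$. Set $\kappa_0=\kappa_N=D_0=0$.

The tuples $(R_j,W_j,\kappa_j,D_j)$ lie in a fixed compact metric space if we allow $\kappa_j\in[-C,\infty]$ and $D_j\in[0,\infty]$. Extend each finite sequence of tuples arbitrarily to $\mathbb Z$, and take the uniform measure on its shifts by $1,\dots,N$. A subsequence of these measures converges weakly to a shift-invariant probability measure $\mathbb P$.

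By lower semicontinuity, $\mathbb E\kappa_0<\infty$, so almost surely every $\kappa_j$ is finite. By upper semicontinuity,
$$
\mathbb E\,\Xi_0\ge\epsilon-\tfrac12\|\mathbb Es_0\|^2. \tag{4}
$$

*Step 2: the bounded part of the spectrum.* Fix a point of the support of $\mathbb P$ with all $\kappa_j$ finite. Each of its neighborhoods has positive limiting mass, whereas shifts near the endpoints have vanishing mass. The point is therefore a coordinatewise limit of shifted counterexamples whose index ranges exhaust $\mathbb Z$. Label these by a superscript $k$. Then
$$
\Delta^2Z_j^k\to L_j:=\kappa_jI+\mathcal M(2s_j-s_{j-1}).
$$
For fixed $i,j$, the matrix $Z_j^k+Z_{2i-j}^k-2Z_i^k$ is a fixed combination of second differences, so it is bounded. Since $Z_{2i-j}^k\succeq0$,
$$
I+Z_j^k\preceq C_{ij}(I+Z_i^k). \tag{5}
$$

Let $E=\operatorname{ran}R_0$. Let $S^k$ act as the identity on the span of the top $\dim E$ eigenvectors of $R_0^k$, and as $(R_0^k)^{1/2}$ on its orthogonal complement. Then $S^k\to P_E$.

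Put $Q_j^k=S^k(I+Z_j^k)S^k$. In blocks with respect to $E\oplus E^\perp$, we have $Q_0^k\to(R_0|_E)^{-1}\oplus I$. By (5), along a subsequence $Q_j^k\to Q_j\succ0$ for every $j$, and $\Delta^2Q_j=P_EL_jP_E$.

The block $Q_j^{22}$ is affine in $j\in\mathbb Z$ and positive definite, so it equals $I$. The block $Q_j^{12}$ is affine and vanishes at $j=0$, so it equals $jH$ for some matrix $H$. Finally, $R_j=\lim S^k(Q_j^k)^{-1}S^k=P_EQ_j^{-1}P_E$. Hence every $R_j$ has range $E$, and the Schur complement formula gives
$$
F_j:=(R_j|_E)^{-1}-I=Q_j^{11}-j^2HH^\top-I.
$$
Extend $F_j$ by zero on $E^\perp$. Since $R_jW_j=W_j$, the matrix $W_j$ is supported on $E$. We conclude that
$$
\Delta^2F_j-P_EL_jP_E\ \text{ is independent of }j,\qquad F_jW_j=0,\qquad D_j\ge\langle W_j,F_{j-1}\rangle. \tag{6}
$$
For the last assertion, let $k\to\infty$ and then $\zeta\downarrow0$ in $1+D_j^k\ge\langle W_j^k,(R_{j-1}^k+\zeta I)^{-1}\rangle$.

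*Step 3: telescoping.* Work on an ergodic component of $\mathbb P$ on which (6) holds almost surely. The subspace $E$ is shift-invariant, hence almost surely constant. We use Birkhoff's theorem together with the following fact: if $(U_j)$ is stationary and almost surely finite, then $(U_m-U_0)/m\to0$ in probability. This needs no integrability of $U_j$.

Let $\Pi$ be the orthogonal projection onto the traceless symmetric matrices supported on $E$. Put
$$
\mathcal B=\Pi\mathcal M,\qquad\bar W=\mathbb EW_0,\qquad\tilde s_j=s_j-\mathbb Es_0=\mathcal B^*(W_j-\bar W),\qquad Y_j=\Pi(F_{j-1}-F_j).
$$
Since $\Pi I=0$, (6) shows that $Y_{j+1}-Y_j+\mathcal B(2\tilde s_j-\tilde s_{j-1})$ is independent of $j$. Its average over $j$ tends to zero in probability, so it vanishes.

The component of $Y_j$ orthogonal to $\operatorname{ran}\mathcal B$ is therefore independent of $j$. It also vanishes, because the sum of the $Y_j$ telescopes. So $Y_j=\mathcal Be_j$ for a unique $e_j\in\operatorname{ran}\mathcal B^*$. Since $\mathcal B$ is injective on that subspace, the stationary process $p_j=e_j+\tilde s_{j-1}$ satisfies $p_{j+1}=p_j-\tilde s_j$. Using (6) again,
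$$
\begin{aligned}
D_j&\ge\langle W_j,F_{j-1}-F_j\rangle=\langle\bar W,F_{j-1}-F_j\rangle+\langle\tilde s_j,e_j\rangle\\
&=U_{j-1}-U_j+\tfrac12\|\tilde s_j\|^2-\langle\tilde s_j,\tilde s_{j-1}\rangle,
\end{aligned}
$$
where $U_j=\langle\bar W,F_j\rangle+\frac12\|p_{j+1}\|^2$. Averaging over $j$ gives
$$
\mathbb ED_0\ge\mathbb E\big[\tfrac12\|s_0\|^2-\langle s_0,s_{-1}\rangle\big]+\tfrac12\|\mathbb Es_0\|^2 .
$$
Thus $\mathbb E\,\Xi_0\le-\frac12\|\mathbb Es_0\|^2$ on almost every ergodic component. By Jensen's inequality the same holds for $\mathbb P$, contradicting (4). ∎

### A.2. Analysis of Primal-Dual AdaGrad

**Proof of Theorem 2.** Lemma 5 gives $\eta_t\asymp t^{-1/2}$. The distances $d_t=\operatorname{dist}(\lambda_t,\Lambda)$ satisfy
$$
d_{t+1}^2\le d_t^2-2\eta_t(g(\lambda_t)-g_\star)+G^2\eta_t^2 .
$$
Fix $\epsilon>0$. By (2), if $t$ is large and $d_t\ge\epsilon$, then $d_t^2$ decreases by at least $c(\epsilon)\eta_t$. Since $\sum\eta_t=\infty$ and $|d_{t+1}-d_t|\to0$, we get $d_t\to0$. Hence $\liminf\|\lambda_T-\lambda_0\|>0$. The claim follows from $A\bar x_T-b=(\lambda_T-\lambda_0)/\sum_{t<T}\eta_t$. ∎

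### A.3. Analysis of Primal-Dual AcceleGrad

Put $\Gamma_t=g(\lambda_t)-g_\star$, $v_t=\hat\lambda_t-\hat\lambda_{t-1}$ and $\beta_t=(\alpha_{t-1}-1)/\alpha_t$. The updates give $\hat\lambda_{t+1}=\tau_t\tilde\lambda_{t+1}+(1-\tau_t)\hat\lambda_t$. For $t\ge1$ it follows that
$$
\lambda_t=\hat\lambda_t+\beta_tv_t,\qquad v_{t+1}=\beta_tv_t-\eta_tg_t,\qquad\tilde\lambda_t=\lambda_t+(\alpha_t-1)\beta_tv_t, \tag{7}
$$
$$
\lambda_t-\lambda_{t-1}=\beta_tv_t-\eta_{t-1}g_{t-1},\qquad\Delta^2\lambda_t=-2\eta_tg_t+\eta_{t-1}g_{t-1}-(1-\beta_{t+1})v_{t+1}. \tag{8}
$$
Both weight sequences satisfy $\alpha_t\asymp t$, $\alpha_t^2-\alpha_t\le\alpha_{t-1}^2$ and $\beta_1=0$. With Lemma 5, we obtain
$$
\eta_t\asymp t^{-3/2},\qquad 1-\frac{\eta_t}{\eta_{t-1}}\asymp\frac1t,\qquad 1-\beta_t=\frac\gamma t+\mathcal O\Big(\frac{\log t}{t^2}\Big), \tag{9}
$$
where $\gamma=3$ for (N) and $\gamma=5$ for (L). The first and second differences of $\beta_t$ are $\mathcal O(t^{-2})$ and $\mathcal O(t^{-3})$. For (L), these claims about $\beta_t$ follow from $1-\beta_t=5/(t+1)$ for $t\ge4$. For (N), use $\alpha_t=t/2+\mathcal O(\log t)$ and expand the identities $\beta_t=\sqrt{1-\tau_t}-\tau_t$ and $\tau_{t-1}=\tau_t/\sqrt{1-\tau_t}$.

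We first improve the worst-case bounds just enough to make the later perturbations negligible.

**Proposition 7 (Initial decay).** We have $\Gamma_t=o(t^{-1/2})$ and $\|v_t\|=o(t^{-1})$.

*Proof.* Fix $\lambda_\star\in\Lambda$. By (7), (8) and convexity,
$$
\langle g_t,\tilde\lambda_t-\lambda_\star\rangle\ge\Gamma_t+(\alpha_t-1)(\Gamma_t-\Gamma_{t-1}-G^2\eta_{t-1}).
$$
So $\Phi_t=\alpha_t^2\eta_t\Gamma_t+\frac12\|\tilde\lambda_{t+1}-\lambda_\star\|^2$ satisfies $\Phi_t\le\Phi_{t-1}+C/t$. Each $\hat\lambda_t$ is a convex combination of $\tilde\lambda_0,\dots,\tilde\lambda_t$, and $v_{t+1}=\tau_t(\tilde\lambda_{t+1}-\hat\lambda_t)$. With (2), this gives
$$
\Gamma_t=\widetilde{\mathcal O}(t^{-1/2}),\qquad\|v_t\|=\widetilde{\mathcal O}(t^{-1}),\qquad\operatorname{dist}(\lambda_t,\Lambda)=\widetilde{\mathcal O}(t^{-1/4}). \tag{10}
$$

Let $\mathcal E_t=\eta_t\Gamma_t+\frac12\|v_{t+1}\|^2$, and define $\Xi_t=\Xi_t(\eta_t)$ by (3) for $g,\lambda_t,g_t$. Expanding with (7) and (8),
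$$
\mathcal E_t-\mathcal E_{t-1}=-(\eta_{t-1}-\eta_t)\Gamma_{t-1}-\tfrac12(1-\beta_t^2)\|v_t\|^2+\eta_t^2\Xi_t+\mathcal O(t^{-4}).
$$
Choose $a\in(0,1/2]$ with $\eta_{t-1}-\eta_t\ge2a\eta_{t-1}/t$. Since $\gamma\ge3$,
$$
t^2\mathcal E_t-(t-1)^2\mathcal E_{t-1}\le t\big[(2-2a)\eta_{t-1}\Gamma_{t-1}-2\|v_t\|^2\big]+t^2\eta_t^2\Xi_t+o(1/t). \tag{11}
$$

Next let $\chi_t=\langle\lambda_t-\operatorname{proj}_\Lambda\lambda_t,v_{t+1}\rangle=\widetilde{\mathcal O}(t^{-5/4})$. Convexity and nonexpansiveness of $I-\operatorname{proj}_\Lambda$ give
$$
\chi_t\le\beta_t\chi_{t-1}+\|\lambda_t-\lambda_{t-1}\|\|v_t\|-\eta_t\Gamma_t.
$$
By (10), $\eta_t\Gamma_t-\eta_{t-1}\Gamma_{t-1}=\widetilde{\mathcal O}(t^{-5/2})$. Hence
$$
t\chi_t-(t-1)\chi_{t-1}\le t\big[\|v_t\|^2-\eta_{t-1}\Gamma_{t-1}\big]+o(1/t). \tag{12}
$$
Put $\Psi_t=t^2\mathcal E_t+(2-a)t\chi_t=t^2\mathcal E_t+o(1)$. Adding $2-a$ times (12) to (11) yields
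$$
\Psi_t\le(1-a/t)\Psi_{t-1}+t^2\eta_t^2\Xi_t+o(1/t).
$$
With $J_t=\prod_{s=1}^t(1-a/s)^{-1}\asymp t^a$, we obtain
$$
J_T\Psi_T\le\sum_{t\le T}J_tt^2\eta_t^2\,\Xi_t+o(J_T).
$$

Split time into consecutive windows, the one starting at $t$ having length $\lceil t^{2/3}\rceil$. By (8)–(10), Lemma 6 applies to all late windows, with $\sigma=\eta_t$, $B=1$ and any fixed $\epsilon$. So the mean of $\Xi$ over a window is at most $o(1)$.

The weights $J_tt^2\eta_t^2\asymp t^{a-1}$ vary by a factor $1+o(1)$ within a window, and $\Xi_t\le C$. Hence the complete windows contribute at most $o(J_T)$. The last, incomplete window contributes at most $CT^{a-1/3}$. Therefore $\limsup\Psi_T\le0$, which means $T^2\mathcal E_T\to0$. ∎

**Proposition 8 (Stability in sharp directions).** Let $h(w)=\lambda_{\max}(\mathcal Nw)$ with $\mathcal N$ linear, and suppose $h(w)\ge\mu\|w\|$ for some $\mu>0$. Let $s_t\in\partial h(w_t)$ and $k_t=K_t(s_t+a_t)$, where the operators $K_t$ are symmetric and
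$$
K_t\to I,\qquad a_t\to0,\qquad\|K_t-K_{t-1}\|+\|a_t-a_{t-1}\|=\mathcal O(1/t).
$$
Suppose that
$$
w_t=o(t^{-1/2}),\qquad w_t-w_{t-1}=o(t^{-1}),\qquad\Delta^2w_t=-2\eta_tk_t+\eta_{t-1}k_{t-1}+\mathcal O(t^{-2}).
$$
Then $w_t=\mathcal O(\eta_t)$.

*Proof.* Put $m_t=w_t-w_{t-1}+\eta_{t-1}k_{t-1}$. Then $m_t=o(1/t)$ and $m_{t+1}=m_t-\eta_tk_t+\mathcal O(t^{-2})$. Define
$$
\mathcal V_t=\eta_t\big[h(w_t)+\langle a_t,w_t\rangle\big]+\tfrac12\langle m_{t+1},K_t^{-1}m_{t+1}\rangle=o(t^{-2}).
$$
Replacing $\eta_{t-1},a_{t-1},K_{t-1}$ in $\mathcal V_{t-1}$ by their values at time $t$ costs $o(t^{-3})$. In the notation (3) for $h,w_t,s_t$, we therefore have
$$
\mathcal V_t-\mathcal V_{t-1}=-\eta_tD_t-\eta_t\eta_{t-1}\langle s_t+a_t,k_{t-1}\rangle+\tfrac12\eta_t^2\langle s_t+a_t,k_t\rangle+o(t^{-3}).
$$
For large $t$, the normalized energy $e_t=\mathcal V_t/\eta_t^2=o(t)$ thus satisfies
$$
e_t-e_{t-1}=\Xi_t(\eta_t)+o(1)\le C,\qquad 1+e_t\asymp1+\frac{\|w_t\|}{\eta_t}+\frac{\|w_{t+1}-w_t\|^2}{\eta_t^2}. \tag{13}
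$$

*Claim.* There is $\bar e$ such that, if $t$ is large and $e_t\ge\bar e$, then $e_{t''}\le e_t$ for some $t''\in(t,t+\sqrt{e_t}]$.

Write $e=e_t$ and $\sigma=\eta_t$. On $[t,t+\sqrt e]$, the step sizes are $(1+o(1))\sigma$, the increments of $w$ are $\mathcal O(\sigma\sqrt e)$, and
$$
w_{t+j}=w_t+j(w_{t+1}-w_t)+\mathcal O(\sigma j^2).
$$
By (13), either $\|w_t\|\ge c\sigma e$ or $\|w_{t+1}-w_t\|\ge c\sigma\sqrt e$. Take $N_1=\lfloor c_1\sqrt e\rfloor$ with a small constant $c_1\le1/2$. In either case, some $t'\in\{t,t+N_1\}$ satisfies $\|w_{t'}\|\ge c'\sigma e$, with $c'>0$ constant.

Let $G_h$ be the Lipschitz constant of $h$. Take $N_2=\lfloor c_2\sqrt e\rfloor$, with $c_2\le1/2$ so small that $2G_h\|w_j-w_{t'}\|\le\frac\mu2\|w_{t'}\|$ for $t'\le j\le t'':=t'+N_2$. For these $j$,
$$
\langle s_j,w_{t'}\rangle\ge h(w_{t'})-2G_h\|w_j-w_{t'}\|\ge\tfrac\mu2\|w_{t'}\|.
$$
So the mean of $s_j$ on this window has norm at least $\mu/2$.

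Apply Lemma 6 on $[t',t'']$, and also on $[t,t']$ if $t'>t$. The speed bound $B$ depends only on the constants already chosen. For any fixed $\epsilon$, and for $t$ and $\bar e$ large enough, (13) gives
$$
e_{t''}-e_t\le2\epsilon(N_1+N_2)-\mu^2N_2/8.
$$
This is negative for small $\epsilon$, which proves the claim.

Starting at a large time, advance by one step when $e_t<\bar e$, and to $t''$ otherwise. By (13), $e_t$ is bounded along the resulting times. Their gaps are then bounded too, so (13) bounds $e_t$ at all times. ∎

Set $\varrho=3/2$ in class (SDP) with weights (N), and $\varrho=2$ in all other cases.

**Proposition 9 (Dual asymptotics).** There are $\lambda_\infty\in\Lambda$, vectors $u_t$ in a subspace, and a positive definite operator $H$ on that subspace, such that:

- **(a)** $\hat\lambda_t=\lambda_\infty+u_t+\mathcal O(\eta_t)$, $u_t\to0$, and $\Gamma_t+\|v_t\|=\mathcal O(\eta_t)$;
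- **(b)** $\nu_t:=u_t-u_{t-1}=\mathcal O(t^{-\varrho})$ and $\eta_tHu_t=\beta_t\nu_t-\nu_{t+1}+\mathcal O(\eta_t^2)$;
- **(c)** $r_t:=f(x_t^*)-f_\star-\langle\lambda_\infty,g_t\rangle=\mathcal O(t^{-\varrho})$.

*Proof for (LP).* We will take $u_t=0$. Translate so that $0\in\operatorname{ri}\Lambda$. Each vertex of $\mathcal X$ defines an affine piece of $g$. Call a piece *good* if it is active at $0$, or equivalently on all of $\Lambda$, and *bad* otherwise. Label each iteration by the piece the oracle selects.

Let $V$ be the span of the good slopes and $U=V^\perp$, so that $\Lambda\subseteq U$. Let $h$ be the maximum of the linear parts of the good pieces. Near $0$ we have $g=g_\star+h$. Since $\Lambda\cap V=\{0\}$, it follows that $h(w)\ge\mu\|w\|$ on $V$ for some $\mu>0$.

*Step 1: convergence.* Proposition 7, Lemma 5 and (7) give $\operatorname{dist}(\lambda_t,\Lambda)=o(t^{-1/2})$ and $\tilde\lambda_t-\lambda_t\to0$.

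A bad piece is at most $g_\star-c$ at $0$, so $\langle g_t,\lambda_t\rangle\ge c$ at bad iterations. Since $P_V\lambda_t\to0$, late bad iterations satisfy $\langle g_t,P_U\tilde\lambda_t\rangle\ge c/2$. Each of them therefore decreases $\|P_U\tilde\lambda_t\|^2$ by at least $c\alpha_t\eta_t/2$. Good iterations leave $P_U\tilde\lambda_t$ unchanged. Hence $\sum_{\text{bad}}\alpha_t\eta_t<\infty$, and $\tilde\lambda_t$ and $\lambda_t$ converge to some $\lambda_\infty\in\Lambda$.

*Step 2: only finitely many iterations are bad.* Let $\mathcal C$ be the tangent cone of $\Lambda$ at $\lambda_\infty$, and $\mathcal C^*$ its dual cone. There exists $z\in\operatorname{ri}\mathcal C\cap\mathcal C^*$ (compare [6, Lemma 1]). Otherwise, separation would give a nonzero vector in $\mathcal C^{**}=\mathcal C$ that is nonpositive on $\mathcal C$, which is absurd.

From some time $t_0$ on, the selected pieces are active at $\lambda_\infty$, so their slopes are nonpositive on $\mathcal C$. If such a slope is orthogonal to $z$, it vanishes on $\mathcal C$ and the piece is good. Thus $\zeta_t=\langle\tilde\lambda_t-\lambda_\infty,z\rangle$ is nondecreasing for $t\ge t_0$ and tends to zero, and $\zeta_t\le-ct^{-1/2}$ at bad iterations.

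The point $\lambda_t$ is a convex combination of $\tilde\lambda_{t_0+1},\dots,\tilde\lambda_t$ and $\hat\lambda_{t_0}$. The last has weight $\mathcal O(t^{-2})$, because $1-\tau_s\le\alpha_{s-1}^2/\alpha_s^2$. At a late bad iteration we would therefore have
$$
-\|z\|\operatorname{dist}(\lambda_t,\Lambda)\le\langle\lambda_t-\lambda_\infty,z\rangle\le-ct^{-1/2}+\mathcal O(t^{-2}).
$$
This contradicts $\operatorname{dist}(\lambda_t,\Lambda)=o(t^{-1/2})$.

*Step 3: the rate.* Eventually $P_U\tilde\lambda_t$ is constant, so $P_U\lambda_t=\lambda_\infty+\mathcal O(t^{-2})$. By (8), Proposition 8 applies to $w_t=P_V\lambda_t$ with $s_t=g_t$, $K_t=I$ and $a_t=0$. Hence $\lambda_t=\lambda_\infty+\mathcal O(\eta_t)$, which gives (a). Part (b) is trivial, and $r_t=0$ at good iterations. ∎

*Proof for (SDP).* Translate so that $\lambda_\infty:=\lambda_\star=0$. By Proposition 7 and (2), $\|\lambda_t\|^2=o(t^{-1/2})$.

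*Step 1: a local normal form.* Write $X_\star=PW_\star P^\top$, with $P$ as in Lemma 5 and $W_\star\succ0$. Near $0$, the top $\operatorname{rank}X_\star$ eigenvalues of $M_0+\mathcal My$ are separated from the rest. Their spectral subspace has a smooth orthonormal frame $P(y)$ with $P(0)=P$. Put
$$
N(y)=P(y)^\top(\mathcal My-Z(0))P(y),\qquad\psi(y)=\langle W_\star,N(y)\rangle.
$$
Then $g-g_\star=\lambda_{\max}(N)$ near $0$. Also $N(0)=0$, the derivative of $N$ at $0$ is $\mathcal Ny=P^\top(\mathcal My)P$, and $\nabla\psi(0)=\mathcal M^*X_\star=0$.

If $\mathcal N^*Y=0$, then $X_\star+sP(Y-(\operatorname{tr}Y)W_\star)P^\top$ is optimal for small $s$. Primal uniqueness gives $\ker\mathcal N^*=\mathbb RW_\star$, so $\operatorname{ran}\mathcal N=W_\star^\perp$. With $U=\ker\mathcal N$ and $V=U^\perp$, we can therefore define
$$
w(y)=(\mathcal N|_V)^{-1}\big(N(y)-\psi(y)I\big),\qquad h(w)=\lambda_{\max}(\mathcal Nw).
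$$
A nonzero symmetric matrix orthogonal to $W_\star$ has a positive eigenvalue, so $h(w)\ge\mu\|w\|$ on $V$. Moreover $Dw(0)=P_V$. For $y$ near $0$ and large $t$, the definitions and the chain rule give
$$
g(y)-g_\star=\psi(y)+h(w(y)),\qquad g_t=\nabla\psi(\lambda_t)+Dw(\lambda_t)^\top s_t,\quad s_t\in\partial h(w(\lambda_t)). \tag{14}
$$

*Step 2: the sharp directions.* Put $w_t=w(\lambda_t)$ and
$$
K_t=Dw(\lambda_t)Dw(\lambda_t)^\top,\qquad a_t=K_t^{-1}Dw(\lambda_t)\nabla\psi(\lambda_t),
$$
so that $k_t=Dw(\lambda_t)g_t$. By (14), $\|w_t\|\le C(\Gamma_t+\|\lambda_t\|^2)=o(t^{-1/2})$. Since $\lambda_t-\lambda_{t-1}=o(1/t)$, Taylor expansion and (8) give the remaining hypotheses of Proposition 8. Hence $w(\lambda_t)=\mathcal O(\eta_t)$. As $\hat\lambda_{t+1}=\lambda_t-\eta_tg_t$, also $w(\hat\lambda_t)=\mathcal O(\eta_t)$.

*Step 3: a coordinate for the smooth directions.* The manifold $\{w=0\}$ has tangent space $U$ at $0$, and $g-g_\star=\psi$ on it. By (2), $H=P_U\nabla^2\psi(0)|_U$ is positive definite. Let $Q=D^2w(0)$, and define $u(y)\in U$ by
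$$
\langle u(y),e\rangle=\langle y,e\rangle-\langle Q(P_Uy,e),P_Vy\rangle\qquad(e\in U).
$$
Then $y=u(y)+w(y)+\mathcal O(\|y\|^2)$, and $(u,w)$ is a local diffeomorphism. For unit $e\in U$,
$$
Du(y)^\top e=e-Q(P_Uy,e)+\mathcal O(\|P_Vy\|),\qquad Dw(y)=P_V+Q(y,\cdot)+\mathcal O(\|y\|^2).
$$
The terms $Q(P_Uy,e)$ cancel in the product, so $Du\,Dw^\top=\mathcal O(\|w(y)\|+\|y\|^2)$. By (14),
$$
Du(\lambda_t)g_t=Hu(\lambda_t)+\mathcal O(\eta_t+\|\lambda_t\|^2).
$$

Put $u_t=u(\hat\lambda_t)$ for large $t$, and $u_t=0$ earlier. Let $\rho_t^2=\|\nu_t\|^2+\eta_t\langle u_t,Hu_t\rangle$, so that $\rho_t=o(1/t)$. Step 2 gives
$$
\|v_t\|\le C(\|\nu_t\|+\eta_t),\qquad\|\lambda_t\|\le C(\|u_t\|+\|\nu_t\|+\eta_t). \tag{15}
$$
Expanding $u$ at $\lambda_t$ and using (7), we obtain
$$
\nu_{t+1}=\beta_t\nu_t-\eta_tHu_t+\mathcal O(\rho_t^2+\eta_t^2). \tag{16}
$$

*Step 4: decay in the smooth directions.* Let $\ell_t^2=\rho_t^2+\frac\gamma t\langle u_t,\nu_t\rangle$. Since $\|u_t\|\|\nu_t\|\le Ct^{3/4}\rho_t^2$, for large $t$ this defines a norm of $(u_t,\nu_t)$, and $\ell_t=(1+\mathcal O(t^{-1/4}))\rho_t$.

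If the remainder in (16) is omitted, direct expansion gives
$$
\begin{aligned}
\rho_{t+1}^2&\le\rho_t^2-\tfrac{2\gamma}t\|\nu_t\|^2+\mathcal O(t^{-3/2})\rho_t^2,\\
\langle u_{t+1},\nu_{t+1}\rangle&=\langle u_t,\nu_t\rangle+\|\nu_t\|^2-\eta_t\langle u_t,Hu_t\rangle+\mathcal O(t^{-1/4})\rho_t^2,
\end{aligned}
$$
and hence $\ell_{t+1}^2\le(1-\gamma/t+Ct^{-5/4})\ell_t^2$. Restoring the remainder by the triangle inequality,
$$
\ell_{t+1}\le\Big(1-\frac\gamma{2t}+Ct^{-5/4}+C\ell_t\Big)\ell_t+Ct^{-3}.
$$
Because $\ell_t=o(1/t)$, the factor is eventually at most $1-5/(4t)$, so $\ell_t=\mathcal O(t^{-5/4})$. Both corrections to the factor are then summable, and
$$
\ell_t\le Ct^{-\gamma/2}\Big(1+\sum_{s\le t}s^{\gamma/2-3}\Big)=\mathcal O(t^{-\varrho}).
$$

Together with (16), this proves (b). By (15), $\|\lambda_t\|^2+\|\hat\lambda_t\|^2=\mathcal O(t^{3/2-2\varrho})=\mathcal O(t^{-\varrho})$. Part (a) now follows from (14), (15) and Step 2.

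Finally, write $x_t^*=\xi\xi^\top$. Since $Z(\lambda_t)\xi=0$,
$$
0\le r_t=\xi^\top Z(0)\xi\le C\|Z(0)\xi\|^2=C\|(Z(0)-Z(\lambda_t))\xi\|^2\le C\|\lambda_t\|^2,
$$
which proves (c). ∎

**Proof of Theorem 3.** The dual assertions follow from Proposition 9(a) and $g(\hat\lambda_{t+1})\le g(\lambda_t)+G^2\eta_t$.

By (7), $v_1=-\eta_0g_0$, and summation by parts,
$$
A_T(b-A\bar x_T)=\sum_{t<T}\alpha_tg_t=\sum_{t=1}^{T-1}\Big(\frac{\alpha_{t-1}-1}{\eta_t}-\frac{\alpha_{t-1}}{\eta_{t-1}}\Big)v_t-\frac{\alpha_{T-1}}{\eta_{T-1}}v_T .
$$
By (9), the coefficient in parentheses is $\mathcal O(1/\eta_t)$. Since $v_t=\mathcal O(\eta_t)$, the right side is $\mathcal O(T)$. As $A_T\asymp T^2$, the feasibility gap is $\mathcal O(1/T)$.

The objective bound follows from Proposition 9(c) and
$$
f(\bar x_T)-f_\star=\langle\lambda_\infty,b-A\bar x_T\rangle+A_T^{-1}\sum_{t<T}\alpha_tr_t. \tag{17}
$$
For the lower bound, $A_{T+1}(b-A\bar x_{T+1})-A_T(b-A\bar x_T)=\alpha_Tg_T$ has norm at least $cT$. ∎

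**Proof of Theorem 4.** Put $p_t=t^3(T-t)_+^3/T^6$, so that $\sum_tp_t\eta_t\asymp T^{-1/2}$. Define $q_0=0$ and
$$
q_t=-\Delta^2p_t+(1-\beta_{t+1})p_{t+1}-(1-\beta_t)p_t\qquad(t\ge1).
$$
For $0\le j\le3$, the $j$-th difference of $p_t$ is $\mathcal O(t^{3-j}T^{-3})$. The bounds on the differences of $\beta_t$ give
$$
q_t=\mathcal O(tT^{-3}),\qquad q_t-q_{t-1}=\mathcal O(T^{-3}),\qquad q_t=0\ \text{ for }t>T.
$$
Since $p_0=\beta_1=0$, two summations by parts leave no boundary terms. With Proposition 9(a),
$$
\sum_tp_t\eta_tg_t=\sum_t(\beta_tp_t-p_{t-1})v_t=\sum_tq_t(\hat\lambda_t-\lambda_\infty)=\sum_tq_tu_t+\mathcal O(T^{-5/2}).
$$
Proposition 9(b) and a third summation by parts give
$$
H\sum_tq_tu_t=\sum_t\Big(\frac{\beta_tq_t}{\eta_t}-\frac{q_{t-1}}{\eta_{t-1}}\Big)\nu_t+\mathcal O(T^{-5/2}).
$$
The coefficient is $\mathcal O(t^{3/2}T^{-3})$ and $\nu_t=\mathcal O(t^{-\varrho})$. Hence $\sum_tp_t\eta_tg_t=\mathcal O(T^{-1/2-\varrho})$, and so $\|A\check x_T-b\|=\mathcal O(T^{-\varrho})$.

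Finally, Proposition 9(c) gives
$$
\sum_tp_t\eta_t|r_t|\le CT^{-3}\sum_{t\le T}t^{3/2-\varrho}=\mathcal O(T^{-1/2-\varrho}).
$$
The analogue of (17) with weights $p_t\eta_t$ yields $|f(\check x_T)-f_\star|=\mathcal O(T^{-\varrho})$. ∎
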